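\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\A{{\mathcal A}}
\def\gl{\underline{\gamma}}
\def\gu{\overline{\gamma}}

\title[Beyond power utilities and geometric averages]{Many-player games of consumption and investment beyond power utilities and geometric averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $n$-agent game of Lacker and Soret with general utilities, whose relative risk aversion is bounded above and away from zero, and with a power mean of any nonnegative order in place of the geometric average. When the agents specialize in different lognormal stocks and each applies one smooth utility to consumption and wealth, there is a unique bounded equilibrium, provided the horizon times a measure of the distance to the original model is small. When a single Brownian motion drives the stocks and generates the information, an equilibrium exists without any smallness condition, even for time-dependent utilities. In this second setting, the equilibrium for the geometric average is unique if no agent's relative risk aversion varies by more than $1$. For the arithmetic average, a single stock, and time-weighted CRRA utilities, it is unique if no competition weight exceeds $3/4$. Both constants are the best possible among those independent of $n$. The bound $3/4$ is not needed in the corresponding mean field game with finitely many types.
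\end{abstract}

\maketitle

\section{Introduction}

In this paper, we extend the main theorem of Lacker and Soret \cite{LS} to general utilities and general averages. Their game, which builds on that of Lacker and Zariphopoulou \cite{LZ}, is roughly the following; Section \ref{se:n} has the details. Each of $n$ agents consumes, and invests in a bond and in her own lognormal stock. She evaluates her consumption and terminal wealth after dividing them by the population average raised to a power $\theta_i\in[0,1]$, her competition weight. By \cite[Theorem 2.2]{LS}, exactly one equilibrium is \emph{strong}, meaning that investment is constant and consumption per unit of wealth is deterministic and continuous. Two assumptions are made there expressly for tractability: the average is geometric, and one CRRA utility serves for both consumption and wealth. We ask how much of the theorem survives without them.

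We allow any power mean of order $q\ge0$, and any utilities with relative risk aversion bounded above and away from zero. Theorem \ref{thm:spec} treats asset specialization, with one smooth utility per agent. It gives a unique bounded equilibrium when $\eta T$ is small, where $T$ is the horizon and $\eta$ measures the size of $q\theta_i$ and of the first two derivatives of the risk aversions. The model of \cite{LS} is the case $\eta=0$, whatever its parameters. Theorem \ref{thm:one} treats markets generated by one Brownian motion, which include the single stock case. There an equilibrium exists for all horizons and competition weights, and the utilities of consumption and wealth may be unrelated.

In the latter markets we also find sharp conditions for uniqueness among all admissible strategies. For the geometric average, it suffices that each agent's relative risk aversion stays in an interval of length $1$. The intervals of different agents may be arbitrarily far apart. For the arithmetic average, a single stock, and CRRA utilities with time-dependent weights, it suffices that $\theta_i\le3/4$. Neither constant can be increased uniformly in $n$. In fact, dropping either one of the two assumptions of \cite{LS} can produce three strong equilibria (Proposition \ref{pr:sharp}). These assumptions thus matter for uniqueness as well as for the explicit formulas.

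The models of \cite{LS,LZ} have been extended to random coefficients \cite{Fu,FZ}, forward criteria \cite{dRP}, Epstein--Zin preferences \cite{DRS,FH}, jumps \cite{JLWZ}, and model uncertainty \cite{DLW}. For CRRA utilities and the geometric average, uniqueness among bounded equilibria is due to Fu \cite{Fu} and Fu and Horst \cite{FH}, who focus on the mean field game. General utilities have been treated for additive comparisons in a common market \cite{BG,ET}, and through master equations in the mean field limit \cite{SZ}. When agents face different trading constraints, equilibria may fail to exist \cite{FdR}. We know of no earlier existence theorem for the criterion of \cite{LS} under asset specialization with general utilities or a non-geometric average.

The closest work to Theorem \ref{thm:one} is that of Tanana \cite{Ta}, on terminal wealth and the geometric average in a complete semimartingale market. She reduces the game to the inversion of a budget map on $\R^n$. She then proves existence and uniqueness when the risk aversions are sufficiently close to constants, or the competition weights are sufficiently small. We use her reduction, including the passage to logarithmic marginal utilities, and replace the perturbation arguments by global ones. Section \ref{se:disc} records what this gives in her model.

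Several other ideas come from elsewhere. The replication of consumption plans is classical \cite{KLS}. For asset specialization we subtract the logarithmic marginal utility of wealth from the logarithm of each agent's shadow price. This leaves a forward-backward system which is weakly coupled in the spirit of \cite{PT}, and which we control through its decoupling field, as in \cite{FI}. The necessary conditions are obtained by varying log-wealth, as in \cite{FH}. For the arithmetic average we verify a monotonicity condition of Rosen's type \cite{Ro}, but for the \emph{logarithms} of the marginal utilities. Bounds on the variation of risk aversion appear in Quah's law of demand \cite{Qu}. Our second counterexample is modeled on the proportional-share games of \cite{FLZ}.

Section \ref{se:n} sets up the $n$-agent game and proves the two main theorems. Section \ref{se:mfg} treats a continuum of agents. Section \ref{se:disc} shows that the uniqueness conditions are sharp and discusses the scope of the results.

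\section{The $n$-agent game}\label{se:n}

Fix $n\ge2$ and $T>0$. Let $W$ be a $d$-dimensional Brownian motion. We work with its augmented natural filtration and write $\E_t$ for conditional expectation at time $t$. Agent $i$ trades a bond with zero interest rate and a stock with price
\[
dS^i_t/S^i_t=\mu_i\,dt+\sigma_i\,e_i\cdot dW_t,
\]
where $\mu_i\in\R$, $\sigma_i>0$, and $e_i\in\R^d$ is a unit vector. Set $\lambda_i=\mu_i/\sigma_i$ and $\rho_{ij}=e_i\cdot e_j$. The market of \cite{LS} is of this form with $d=n+1$. The \emph{one-factor case} is $d=1$ and $e_i=1$. It is called the \emph{single stock case} if, in addition, all the $\lambda_i$ agree.

As in \cite{LS}, the set $\A$ of admissible strategies consists of the progressively measurable $\R\times(0,\infty)$-valued processes $(\pi,c)$ with $\E\int_0^T(\pi_t^2+c_t^2)dt<\infty$. Writing $p^i=\sigma_i\pi^i$, the wealth of agent $i$ starts from a given $X^i_0>0$ and follows
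\begin{equation}\label{wealth}
dX^i_t=p^i_tX^i_t(\lambda_i\,dt+e_i\cdot dW_t)-c^i_tX^i_t\,dt.
\end{equation}
Her \emph{plan} is the process $C^i$ given by $C^i_t=c^i_tX^i_t$ for $t<T$ and $C^i_T=X^i_T$. Let $\kappa$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. The abbreviation a.e.\ refers to $\PP\otimes\kappa$, and $\log$ and $\exp$ act on vectors coordinatewise.

Fix $q\ge0$. For $x\in\R^n$ put
\[
m(x)=\frac1q\log\Big(\frac1n\sum_{j}e^{qx_j}\Big),\qquad
s_i(x)=\partial_im(x)=\frac{e^{qx_i}}{\sum_je^{qx_j}},
\]
with $m(x)=\frac1n\sum_jx_j$ if $q=0$. The population average is $M_t=\exp m(\log C_t)$. It is geometric for $q=0$ and arithmetic for $q=1$. Given $\theta_i\in[0,1]$, agent $i$ maximizes
\begin{equation}\label{payoff}
J_i=\E\int_{[0,T]}U_i\big(t,C^i_tM_t^{-\theta_i}\big)\,\kappa(dt),
\end{equation}
where $J_i=-\infty$ if the negative part is not integrable.

Each $U_i:[0,T]\times(0,\infty)\to\R$ is Borel, and is $C^2$ in its second variable with derivative $U_i'>0$. Define
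\[
g_i(t,z)=\log U_i'(t,e^z),\qquad \gamma_i(t,z)=-\partial_zg_i(t,z),
\]
so that $\gamma_i$ is the relative risk aversion. We assume throughout that, for some $K\ge1$ and all $i,t,z$,
\begin{equation}\label{standing}
1/K\le\gamma_i(t,z)\le K,\qquad |g_i(t,0)|+|U_i(t,1)|\le K,\qquad T,\ q,\ |\lambda_i|\le K.
\end{equation}
Let $\gl_i$ and $\gu_i$ be the infimum and supremum of $\gamma_i$ over $(t,z)$.

\begin{definition}
A profile $(\pi^i,c^i)_{i=1}^n\in\A^n$ is an \emph{equilibrium} if every $J_i$ is finite and no agent can increase her $J_i$ by switching to another element of $\A$, the other agents' processes being fixed. It is \emph{bounded} if all $\pi^i$ and $\log c^i$ are essentially bounded. It is \emph{strong} if each $\pi^i$ is a constant and each $c^i$ is deterministic and continuous on $[0,T]$. Strategies which agree $\PP\otimes dt$-almost everywhere are identified.
\end{definition}

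The derivative of the integrand in \eqref{payoff} with respect to $C^i_t$ is $\exp G_i(t,\log C_t)$, where
\begin{equation}\label{G}
G_i(t,x)=g_i\big(t,x_i-\theta_im(x)\big)-\theta_im(x)+\log\big(1-\theta_is_i(x)\big).
\end{equation}
Since $\partial_js_i=qs_i(1_{i=j}-s_j)$, the matrix $A=-\nabla_xG$ has entries
\begin{equation}\label{Amatrix}
A_{ij}=\alpha_i1_{i=j}+(\beta_i-\alpha_i)s_j,\qquad
\alpha_i=\gamma_i+\frac{q\theta_is_i}{1-\theta_is_i},\qquad
\beta_i=\theta_i+(1-\theta_i)\gamma_i,
\end{equation}
with $\gamma_i$ evaluated at $(t,x_i-\theta_im(x))$. We write $A\circ\rho$ for the entrywise product.

Our first result allows any correlation between the stocks.

\begin{theorem}\label{thm:spec}
Assume that $U_i(t,\cdot)=U_i(0,\cdot)$ for $t<T$ and $U_i(T,\cdot)=\epsilon_iU_i(0,\cdot)$ with $\epsilon_i>0$, so that $\gamma_i$ and $A$ do not depend on $t$. Assume that $\gamma_i$ is $C^2$ with $\|\gamma_i'\|_\infty+\|\gamma_i''\|_\infty\le K$, and set
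\[
\eta=\max_i\big(q\theta_i+\|\gamma_i'\|_\infty+\|\gamma_i''\|_\infty\big).
\]
There are constants $\eta_0,L>0$, depending only on $(n,d,K)$, with the following property. If $\eta T\le\eta_0$, then for every vector of initial wealths there is a unique bounded equilibrium, and it satisfies
\begin{equation}\label{approx}
\big|p_t-\big(A(\log X_t)\circ\rho\big)^{-1}\lambda\big|\le L\eta T .
\end{equation}
If $\eta=0$, this equilibrium is strong.
\end{theorem}

Strong equilibria are bounded, so the case $\eta=0$ recovers the existence and uniqueness in \cite[Theorem 2.2]{LS}. With arbitrary competition weights, the theorem covers any horizon if $q$ is small and the risk aversions vary slowly. It also covers any $q$ and any utilities as in the statement if the horizon is short. For CRRA utilities it covers any $q$ and $T$ if the competition weights are small.

In the one-factor case we need no smallness condition, and uniqueness refers to all equilibria.

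\begin{theorem}\label{thm:one}
In the one-factor case, the following hold for every vector of initial wealths.
\begin{enumerate}[(i)]
\item There exists an equilibrium.
\item If $q=0$ and $\gu_i-\gl_i\le1$ for all $i$, then the equilibrium is unique.
\item If $q=1$ and there is a single stock, then the equilibrium is unique provided that, for all $i$, we have $\theta_i<1$ and
\begin{equation}\label{arith}
\Big(\frac1{\sqrt{1-\theta_i}}-1\Big)\sqrt{\theta_i+(1-\theta_i)\gu_i}
<\sqrt{\gl_i}+\sqrt{\theta_i+(1-\theta_i)\gl_i}.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{arith} holds if $\gl_i=\gu_i$ and $\theta_i\le3/4$, which gives the following.

\begin{corollary}[Single stock]\label{co:single}
Suppose that there is a single stock and the average is arithmetic. Let $U_i(t,\cdot)$ be $\omega_i(t)$ times a CRRA utility with any risk aversion $\gamma_i>0$, where $\log\omega_i$ is bounded and Borel. Then an equilibrium exists, and it is unique if $\theta_i\le3/4$ for all $i$.
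\end{corollary}

Both proofs use the next two lemmas. From now on $L$ is a constant which may change from line to line. It depends only on $(n,d,K)$ unless we say otherwise, and in particular not on $\theta$.

\begin{lemma}\label{le:G}
We have $A_{ii}>0$ and $|A|+|A^{-1}|+|(A\circ\rho)^{-1}|+|G(t,0)|\le L$. For each $t$, the map $G(t,\cdot)$ is a diffeomorphism of $\R^n$, and both it and its inverse $G^{-1}(t,\cdot)$ are $L$-Lipschitz.
\end{lemma}

\begin{proof}
We have $A_{ii}=\alpha_i(1-s_i)+\beta_is_i>0$ and $G_i(t,0)=g_i(t,0)+\log(1-\theta_i/n)$. The entries of $A$ are bounded because $|1_{i=j}-s_j|\le1-s_i\le1-\theta_is_i$.

Put $k_i=1-\beta_i/\alpha_i<1$. Then $(A\circ\rho)_{ij}=\alpha_i(1_{i=j}-k_is_j\,e_i\cdot e_j)$, and Sylvester's identity gives
\[
\det(A\circ\rho)=\det\Big(I-\sum_ik_is_i\,e_ie_i^\top\Big)\prod_j\alpha_j.
\]
The matrix $B=\sum_ik_i^+s_ie_ie_i^\top$ is positive semidefinite with trace less than $1$. The determinant on the right is therefore at least $\det(I-B)\ge1-\operatorname{tr}B=\sum_is_i\min(1,\beta_i/\alpha_i)$. Hence
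\[
\det(A\circ\rho)\ge\sum_is_i\min(\alpha_i,\beta_i)\prod_{j\ne i}\alpha_j\ge K^{-n}.
\]
Taking all $e_i$ equal gives the same bound for $\det A$. Cramer's rule bounds both inverses. Finally, by Hadamard's theorem, a $C^1$ map of $\R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism.
\end{proof}

We will also use the bounds
\begin{equation}\label{Ubounds}
|U_i(t,e^z)|\le Le^{L|z|},\qquad rU_i'(t,r)\le L\big(1+|U_i(t,r)|\big).
\end{equation}
The first is immediate from \eqref{standing}, as is the second for $r\in[1/2,2]$. For the other values of $r$, omit $i$ and $t$ and use concavity. If $r\ge2$, then $U(r)-U(1)\ge rU'(r)/2$. If $r\le1/2$, then $U(1)-U(r)\ge rU'(2r)\ge2^{-K}rU'(r)$.

A \emph{deflator} for agent $i$ is a positive process $Y$ with $dY_t=-Y_t\zeta_t\cdot dW_t$ and $\zeta_t\cdot e_i=\lambda_i$. For any admissible strategy,
\[
d(Y_tX^i_t)=-Y_tC^i_t\,dt+Y_tX^i_t(p^i_te_i-\zeta_t)\cdot dW_t.
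\]
Nonnegative local martingales are supermartingales, so
\begin{equation}\label{budget}
\E_t\int_{[t,T]}YC^i\,d\kappa\le Y_tX^i_t,
\end{equation}
with equality if $p^i$ and $\zeta$ are bounded.

\begin{lemma}\label{le:ver}
A profile in $\A^n$ with finite payoffs is an equilibrium if each agent $i$ has a deflator $Y^i$ such that $\log Y^i_t=G_i(t,\log C_t)$ a.e.\ and $\E\int Y^iC^id\kappa=Y^i_0X^i_0$.
\end{lemma}

\begin{proof}
Since $A_{ii}>0$, the integrand in \eqref{payoff} is concave in $C^i_t$. Switching to a plan $\widetilde C^i$ therefore raises it by at most $Y^i(\widetilde C^i-C^i)$. This process is integrable, with nonpositive integral, by \eqref{budget}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Write $G(x)=G(0,x)$, so that $G(T,x)=G(x)+\log\epsilon$ with $|\log\epsilon|\le L$. For $j=2,3$ we have
\[
|\nabla^jm|\le Lq^{j-1},\qquad |\nabla^j\log(1-\theta_is_i)|\le L\theta_iq^j.
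\]
For $\theta_i\le1/2$ the second bound follows by direct differentiation. For $\theta_i>1/2$, note that $\log(1-\theta_is_i)$ is a difference of two functions $\log\sum_ka_ke^{qx_k}$ with $a_k\ge0$, whose derivatives of order $j$ are bounded by $Lq^j$ whatever the $a_k$. The chain rule now gives
\begin{equation}\label{curv}
|\nabla^2G|+|\nabla^3G|\le L\eta.
\end{equation}
Define $\Gamma(x,w)=G^{-1}(G(x)+w)-x$. Since $\nabla_x\Gamma=A(x+\Gamma)^{-1}(A(x)-A(x+\Gamma))$, we have
\begin{equation}\label{Gamma}
|\Gamma|\le L|w|,\qquad|\nabla_w\Gamma|\le L,\qquad|\nabla_x\Gamma|\le L\eta|w|.
\end{equation}

Consider the following system for processes $x,w$ in $\R^n$ and $Z^1,\dots,Z^n$ in $\R^d$:
\begin{equation}\label{FB}
\begin{aligned}
dx^i_t&=b^i_t\,dt+p^i_t\,e_i\cdot dW_t,\\
dw^i_t&=\big(-\tfrac12|Z^i_t|^2+v^i_t\cdot Z^i_t+r^i_t\big)dt+Z^i_t\cdot dW_t,\qquad w_T=\log\epsilon.
\end{aligned}
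\end{equation}
Its coefficients are
\begin{equation}\label{controls}
p=(A(x)\circ\rho)^{-1}(\lambda_i+Z^i\cdot e_i)_{i=1}^n,\qquad c=\exp\Gamma(x,w),
\end{equation}
together with
\begin{gather*}
b^i=\lambda_ip^i-\tfrac12(p^i)^2-c^i,\qquad v^i=\sum_jA_{ij}(x)p^je_j,\\
r^i=-\tfrac12|v^i|^2+\sum_jA_{ij}(x)b^j-\tfrac12\sum_{j,k}\partial_{jk}G_i(x)\rho_{jk}p^jp^k.
\end{gather*}
To interpret it, put $X=e^x$, $y=G(x)+w$, $Y=e^y$, and $\zeta^i=v^i-Z^i$. The forward equation is \eqref{wealth}. By It\^o's formula, the dynamics of $w$ are then equivalent to $dY^i=-Y^i\zeta^i\cdot dW$. The formula for $p$ is equivalent to $\zeta^i\cdot e_i=\lambda_i$ for all $i$. The formula for $c$ and the terminal condition say that $y_t=G(t,\log C_t)$. Thus \eqref{FB}--\eqref{controls} state exactly that each agent's marginal utility is a deflator for her.

\medskip\noindent\textbf{The truncated system:}
Fix $R>0$. In the coefficients, replace $w$ and $Z$ by their projections on the centered balls of radii $R$ and $1$. The new coefficients are bounded and Lipschitz, with a constant $L_R$ depending only on $(n,d,K,R)$. By \eqref{curv} and \eqref{Gamma}, the drift of $w$ is Lipschitz in $x$ with constant $L_R\eta$.

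Start from a square-integrable $x_t=\xi$ at time $t$. On the time interval at hand, write $\|x\|_{\mathcal S}^2=\E\sup_s|x_s|^2$ and $\|Z\|_{\mathcal H}^2=\E\int|Z_s|^2ds$. Given a continuous adapted $x$ with $\|x\|_{\mathcal S}<\infty$, solve the backward equation for $(w,Z)$. Then solve the forward equation with this $(w,Z)$, and call the result $\widetilde x$. For differences of two such constructions, the standard estimates for Lipschitz equations give
\[
\|\Delta w\|_{\mathcal S}+\|\Delta Z\|_{\mathcal H}\le L_R\eta T\|\Delta x\|_{\mathcal S},\qquad
\|\Delta\widetilde x\|_{\mathcal S}\le L_R\big(\|\Delta\xi\|_{L^2}+\|\Delta w\|_{\mathcal S}+\|\Delta Z\|_{\mathcal H}\big).
\]
If $\eta T$ is small in terms of $L_R$, then $x\mapsto\widetilde x$ is a contraction, and the truncated system has a unique solution.

For deterministic $\xi$, the value $u(t,\xi):=w_t$ is deterministic. The estimates above show that $u(t,\cdot)$ is $L_R\eta T$-Lipschitz. The identity $w_t=u(t,\xi)$ extends to simple $\xi$ by uniqueness, and to all $\xi$ by continuity. Restarting at time $s$ gives $w_s=u(s,x_s)$ for $s\ge t$. As the coefficients are bounded, it follows that $|u(s+h,\cdot)-u(s,\cdot)|\le L_R\sqrt h$.

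\medskip\noindent\textbf{Removing the truncation:}
The integral $\int_s^{s+h}Z\,dW$ has conditional mean zero at time $s$. Up to a term known at time $s$ and a term bounded by $L_Rh$, it equals $u(s+h,x_{s+h})-u(s+h,x_s)$. Hence
\[
\Big(\E_s\int_s^{s+h}|Z_\tau|^2d\tau\Big)^{1/2}\le L_R\eta T\sqrt h+L_Rh.
\]
Lebesgue's differentiation theorem, applied to the $L^1(\PP)$-valued map $s\mapsto|Z_s|^2$, gives
\begin{equation}\label{Zbound}
|Z|\le L_R\eta T.
\end{equation}
We take $\eta T$ so small that the right side is at most $1$.

Suppose that $t<T$ and $|u|\le R$ on $[t,T]\times\R^n$. The solution started from a point $\xi$ at time $t$ then solves the untruncated system. Since $|Z|\le1$, the processes $p$ and $\zeta^i$ are bounded by a constant $L$ which does not depend on $R$. Equality in \eqref{budget} reads
\[
\frac1{c^i_t}=\E_t\int_{[t,T]}\frac{Y^i_sC^i_s}{Y^i_tC^i_t}\,\kappa(ds).
\]
We have $\log C_s=G^{-1}(y_s-1_{s=T}\log\epsilon)$. So the logarithm of the integrand is at most $L(1+|y_s-y_t|)$ in absolute value. The drift and volatility of $y$ are bounded by $L$, and $1\le\kappa([t,T])\le1+K$. It follows that $|\log c_t|\le L$, and thus
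\[
|u(t,\xi)|=|G(\xi+\log c_t)-G(\xi)|\le R_0,
\]
for a constant $R_0\ge|\log\epsilon|$ depending only on $(n,d,K)$.

Now choose $R=R_0+1$. The function $t\mapsto\sup_\xi|u(t,\xi)|$ is continuous and is at most $R_0$ at $T$. By the last paragraph it never exceeds $R_0$. Both truncations are therefore inactive, for every initial condition.

The solution with $x_0=\log X_0$ gives a profile with bounded $\pi$ and $\log c$. Its payoffs are finite by \eqref{Ubounds}, and it is an equilibrium by Lemma \ref{le:ver}. The estimate \eqref{approx} follows from \eqref{controls} and \eqref{Zbound}. If $\eta=0$, then $A$ is constant, $Z=0$, and neither $u$ nor $\Gamma$ depends on $x$, so the equilibrium is strong.

\medskip\noindent\textbf{Bounded equilibria solve the system:}
Take any bounded equilibrium, fix an agent, and omit her index. Let $F$ be her marginal utility, that is, $F_t=\exp G_i(t,\cdot)$ evaluated at the logarithm of the vector of plans. Put $V_t=\E_t\int_{[t,T]}FC\,d\kappa$. This is a positive continuous process, and $dV=-FC\,dt+Q\cdot dW$ for some $Q$ with $\|Q\|_{\mathcal H}<\infty$.

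For bounded progressively measurable $\phi$ and $\psi$, replace $(p,c)$ by $(p+\varepsilon\phi,ce^{\varepsilon\psi})$. The derivative of $\log X_t$ at $\varepsilon=0$ is
\[
I_t=\int_0^t\big((\lambda-p_s)\phi_s-c_s\psi_s\big)ds+\int_0^t\phi_s\,e\cdot dW_s.
\]
All plans involved have moments of every real order, uniformly in $t$ and $|\varepsilon|\le1$, so we may differentiate the payoff under the integral. Integration by parts then gives
\[
0=\E\int FC\,(\psi1_{t<T}+I)\,d\kappa
=\E\int_0^T\Big((FC-cV)\psi+\big((\lambda-p)V+Q\cdot e\big)\phi\Big)dt.
\]
Thus $FC=cV$ and $Q\cdot e=(p-\lambda)V$ for almost all $(\omega,t)$. Since also $V_T=F_TX_T$, the process $Y=V/X$ equals $F$ a.e. By It\^o's formula, $dY=-Y\zeta\cdot dW$ with $\zeta=pe-Q/V$, and $\zeta\cdot e=\lambda$. Every marginal utility is therefore a deflator.

We obtain a solution $(x',w',Z')$ of the untruncated system, and we mark its coefficients with primes. The process $w'$ is bounded, since it is continuous and equals $G(x'+\log c')-G(x')$ for almost all $(\omega,t)$. The processes $p'$, $c'$, $v'$, $r'$ are bounded as well.

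\medskip\noindent\textbf{Completing the proof:}
Let $L'$ denote constants which may depend on these bounds. It\^o's formula for $e^{2w'^i}$ and localization show that $\|Z'\|_{\mathcal H}<\infty$. Suppose that $w'_{t_1}=u(t_1,x'_{t_1})$, as is the case for $t_1=T$. We work on $[t_0,t_1]$, where $t_0=(t_1-h)^+$ and $h\le1$.

Under the measure making $W+\int v'^idt$ a Brownian motion, $\exp(w'^i-\int r'^idt)$ is a bounded martingale. Hence $|w'^i|\le R_0+L'h$ on $[t_0,t_1]$, and so $|w'|\le L$ there once $h$ is small.

Let $(x,w,Z)$ be the solution constructed above, started from $x'_{t_0}$ at time $t_0$. Write $\Delta x=x'-x$, and so on. The process $\Theta^i=e^{\Delta w^i}-1$ satisfies
\[
d\Theta^i=e^{\Delta w^i}\Big(\big((v'^i-Z^i)\cdot\Delta Z^i+\Delta v^i\cdot Z^i+\Delta r^i\big)dt+\Delta Z^i\cdot dW\Big).
\]
Because $p$ is affine in $Z$ and $|Z|\le1$, we have $|\Delta p|\le L(|\Delta x|+|\Delta Z|)$. The drifts of $\Theta$ and $\Delta x$ are therefore bounded by $L'(|\Delta x|+|\Delta w|+|\Delta Z|)$. Moreover $|\Delta w|\le L$, so $|\Theta|$ and $|\Delta w|$ are comparable, and $|\Theta_{t_1}|\le L\eta T|\Delta x_{t_1}|$. Put $D_1=\|\Delta x\|_{\mathcal S}$ and $D_2=\|\Delta w\|_{\mathcal S}+\|\Delta Z\|_{\mathcal H}$. Doob's inequality and It\^o's isometry yield
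\[
D_2\le L\eta TD_1+L'\sqrt h\,(D_1+D_2),\qquad D_1\le LD_2+L'\sqrt h\,(D_1+D_2).
\]
Decrease $\eta_0$ so that $L^2\eta_0\le1/2$; this choice does not involve $L'$. Then $D_1=D_2=0$ for some $h>0$ independent of $t_1$. In particular $w'_{t_0}=u(t_0,x'_{t_0})$, and the argument can be repeated down to time $0$. On each of the finitely many resulting intervals, $(x',w',Z')$ solves the truncated system. It therefore does so on $[0,T]$, where the solution is unique.
\end{proof}

We turn to the one-factor case, where $H^i_t=\exp(-\lambda_iW_t-\lambda_i^2t/2)$ is a deflator for agent $i$. Following \cite{Ta}, define for $a\in\R^n$
\[
C^a_t=\exp G^{-1}(t,a+\log H_t),\qquad \Psi_i(a)=\E\int H^iC^{a,i}\,d\kappa.
\]
The next lemma is the analogue of \cite[Theorem 3.7]{Ta}. We include a proof because deviations must stay in $\A$.

\begin{lemma}\label{le:static}
In the one-factor case, the equilibria are in one-to-one correspondence with the solutions of $\Psi(a)=X_0$. The vector of plans corresponding to $a$ is $C^a$.
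\end{lemma}

\begin{proof}
We omit the agent's index and begin with two observations. First, let $\Phi$ be progressively measurable with $\E\int H|\Phi|d\kappa<\infty$. By martingale representation, the process
\[
V^\Phi_t=H_t^{-1}\,\E_t\int_{[t,T]}H\Phi\,d\kappa
\]
satisfies $V^\Phi_T=\Phi_T$ and $dV^\Phi=Q(\lambda\,dt+dW)-\Phi\,dt$ for some $Q$. Second, suppose that a positive process $X$ satisfies \eqref{wealth} with $c>0$ and $\E\sup_t(\log X_t)^-<\infty$. Then $\E\int_0^Tp_t^2dt<\infty$, because for localizing stopping times $\tau$,
\[
\E\int_0^\tau\big(\tfrac12p_t^2-\lambda p_t\big)dt\le\log X_0+\E\sup_t(\log X_t)^-.
\]

Suppose that $\Psi(a)=X_0$. Let $C$ be the agent's coordinate of $C^a$, and put $X=V^C$. By Lemma \ref{le:G}, $|\log C_t|$ is bounded by a constant times $1+|W_t|$, and hence so is $|\log X_t|$. The two observations show that $X$ is the wealth of an admissible strategy with plan $C$. The payoffs are finite by \eqref{Ubounds}, and Lemma \ref{le:ver} applies.

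Conversely, take an equilibrium. Let $X$, $C$, and $F$ be the agent's wealth, plan, and marginal utility. Let $\phi$ be progressively measurable with $|\phi|\le1$. By \eqref{budget} we have $|V^{\phi C}|\le X$. Put $\bar\phi=V^{\phi C}_0/X_0$ and, for $|\varepsilon|\le1/4$,
\[
X^\varepsilon=(1-\varepsilon\bar\phi)X+\varepsilon V^{\phi C}\ge X/2,\qquad
C^\varepsilon=\big(1+\varepsilon(\phi-\bar\phi)\big)C.
\]
These are the wealth and plan of a strategy starting from $X_0$. It is admissible by the second observation, since $\E\sup_t|\log X_t|<\infty$ and $c^\varepsilon\le3c$.

The argument $r=CM^{-\theta}$ of the utility changes by a factor in $[1/2,3/2]$. The $\varepsilon$-derivative of the integrand in \eqref{payoff} is thus dominated by $LrU'(t,r)$. This is integrable, by \eqref{Ubounds} and the finiteness of the payoff. Hence $\E\int FC(\phi-\bar\phi)d\kappa=0$, that is,
\[
\E\int(F-e^{a}H)C\phi\,d\kappa=0,\qquad\text{where }e^a=\frac1{X_0}\E\int FC\,d\kappa.
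\]
As $\phi$ is arbitrary, $F=e^aH$ a.e. The definition of $a$ then gives $\E\int HC\,d\kappa=X_0$, so that $X=V^C$ and the plan determines the strategy. Doing this for every agent completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Lemma \ref{le:static}, it suffices to study the equation $\Psi(a)=X_0$.

\medskip\noindent\textbf{Existence:}
We first bound its solutions uniformly in $\theta\in[0,1]^n$. Here $L$ may also depend on $X_0$. Given a solution $a$, put $x(t)=G^{-1}(t,a)$ and $m(t)=m(x(t))$. These are bounded deterministic functions. Since $|\log C^a_t-x(t)|\le L|\log H_t|$, we have
\begin{equation}\label{detbudget}
1/L\le\int e^{x_i(t)}\kappa(dt)\le L,\qquad i=1,\dots,n.
\end{equation}
Let $m_*=\sup_tm(t)^-$, where $m^-=\max(-m,0)$.

As $e^m\le\sum_je^{x_j}$, we have $\int e^{m^+}d\kappa\le L$. By \eqref{detbudget}, each agent $i$ therefore has a time at which $x_i\ge m^+-L$. At that time $x_i-\theta_im\ge\theta_im^--L$, and \eqref{G} gives
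\begin{equation}\label{aupper}
a_i\le L-\theta_im^-/K+\theta_im^-\le L+\theta_i(1-1/K)m_*.
\end{equation}
If $m_*>1$, choose a time at which $m^-\ge m_*-1$, and an agent $j$ with $x_j\le m$ at that time. Then $s_j\le1/n$ and $x_j-\theta_jm\le-(1-\theta_j)m^-$, so
\[
a_j\ge(1-\theta_j)m^-/K+\theta_jm^--L\ge\big(1/K+\theta_j(1-1/K)\big)m_*-L.
\]
Comparison with \eqref{aupper} gives $m_*\le L$, and then $a_i\le L$ for all $i$.

By \eqref{detbudget}, there is a time $t_0$ at which $x_j\le L$ for all $j$, and hence $|m|\le L$. At that time, if $x_j\ge m$, then $x_j\ge-L$. If $x_j<m$, then $s_j\le1/n$, and $a_j\le L$ forces $g_j(t_0,x_j-\theta_jm)\le L$; again $x_j\ge-L$. Thus $|x(t_0)|\le L$, and $|a|=|G(t_0,x(t_0))|\le L$.

The map $G$ is continuous in $\theta$ and its inverse is uniformly Lipschitz. So $G^{-1}(t,a)$ is continuous in $(\theta,a)$, and by dominated convergence so is $\Psi(a)$. By the bound just proved, the Brouwer degree of $\Psi$ at $X_0$ on a large cube does not depend on $\theta$. For $\theta=0$, each $\Psi_i$ is a function of $a_i$ alone, which decreases strictly from $\infty$ to $0$. The degree is therefore $(-1)^n$, which proves (i).

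\medskip\noindent\textbf{The case $q=0$:}
Let $a$ and $a'$ be solutions. Define $u=a-a'$ and the bounded processes
\[
\xi=\log C^{a'}-\log C^a,\qquad h=\frac1n\sum_i\xi_i,\qquad z_i=\xi_i-\theta_ih.
\]
Subtracting the equations which define $C^a$ and $C^{a'}$ gives $u_i=\widetilde\gamma_iz_i+\theta_ih$, where the process $\widetilde\gamma_i\in[\gl_i,\gu_i]$ is an average of values of $\gamma_i$. Thus
\begin{equation}\label{geo}
z_i=\frac{u_i-\theta_ih}{\widetilde\gamma_i},\qquad
\xi_i=\frac{u_i-\theta_i(1-\widetilde\gamma_i)h}{\widetilde\gamma_i},\qquad
\sum_iz_i=\Big(n-\sum_i\theta_i\Big)h.
\end{equation}
Let $\mathcal K$ be the essential range of $(h,\widetilde\gamma_1,\dots,\widetilde\gamma_n)$, which is compact. We regard $z_i$ and $\xi_i$ as continuous functions on $\mathcal K$, where all of \eqref{geo} holds. Since $\Psi_i(a)=\Psi_i(a')$, the function $\xi_i$ is nonpositive at some point of $\mathcal K$ and nonnegative at some point. If $\theta_i=0$, or if $h\equiv0$, this forces $u_i=0$ and $z_i\equiv0$. So we may assume that $\mathcal I=\{i:\theta_i>0\}$ is nonempty, and we must show that $h\equiv0$.

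Choose points of $\mathcal K$ at which $h$ takes its maximum $h_+$ and its minimum $h_-$. Let $z_{i,+}$ and $z_{i,-}$ be the values of $z_i$ there. We claim that, for $i\in\mathcal I$,
\begin{equation}\label{claim}
h_+>0\ \text{ and }\ z_{i,+}\ge0\quad\Longrightarrow\quad h_-<0\ \text{ and }\ z_{i,+}<z_{i,-}.
\end{equation}
Indeed, at a point where $\xi_i\le0$ we have $0<\theta_ih_+\le u_i\le\theta_i(1-\widetilde\gamma_i)h$. Since $\widetilde\gamma_i>0$, this is impossible if $0\le h\le h_+$. So $h<0$ and $\widetilde\gamma_i>1$ at that point, and $u_i\le\theta_i(\gu_i-1)|h_-|$. Using $\gu_i-1\le\gl_i$, we obtain
\[
z_{i,-}\ge\frac{u_i+\theta_i|h_-|}{\gu_i}\ge\frac{u_i}{\gu_i-1}\ge\frac{u_i}{\gl_i}>z_{i,+},
\]
which proves \eqref{claim}. Exchanging $a$ and $a'$, we find that $h_-<0$ and $z_{i,-}\le0$ also imply $z_{i,+}<z_{i,-}$.

Suppose that $h\not\equiv0$. By symmetry we may take $h_+>0$. Then $\sum_{i\in\mathcal I}z_{i,+}\ge0$ by \eqref{geo}, so \eqref{claim} applies to some agent, and $h_-<0$. Each $i\in\mathcal I$ satisfies $z_{i,+}\ge0$, or $z_{i,-}\le0$, or $z_{i,+}<0<z_{i,-}$. In all three cases $z_{i,+}<z_{i,-}$. This contradicts $\sum_{\mathcal I}z_{i,+}\ge0\ge\sum_{\mathcal I}z_{i,-}$, and (ii) follows.

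\medskip\noindent\textbf{The case $q=1$:}
Let $\ell_i^*$ be the right side of \eqref{arith}. By \eqref{Amatrix}, we have $\gamma_i\le\alpha_i\le\beta_i/(1-\theta_i)$ and $\beta_i\le\theta_i+\alpha_i$. Hence $\sqrt{\alpha_i}+\sqrt{\beta_i}\ge\ell_i^*$, and $\sqrt{\alpha_i}-\sqrt{\beta_i}$ is at most the left side of \eqref{arith}. Also $\sqrt{\beta_i}-\sqrt{\alpha_i}\le\sqrt{\theta_i}<\ell_i^*$. A constant $\ell_i$ slightly smaller than $\ell_i^*$ therefore satisfies
\begin{equation}\label{triangle}
\big|\sqrt{\alpha_i}-\sqrt{\beta_i}\big|<\ell_i<\sqrt{\alpha_i}+\sqrt{\beta_i}\qquad\text{for all }(t,x).
\end{equation}
Equivalently, $(\beta_i-\alpha_i-\ell_i^2)^2<4\alpha_i\ell_i^2$.

We claim that, for all $t$ and all distinct $C,C'\in(0,\infty)^n$,
\begin{equation}\label{mono}
\sum_i\ell_i^{-2}\big(G_i(t,\log C')-G_i(t,\log C)\big)(C_i'-C_i)<0.
\end{equation}
Let $C^\tau=C+\tau(C'-C)$ for $\tau\in[0,1]$. Put $\xi_i=(C_i'-C_i)/C^\tau_i$ and $h=\sum_js_j\xi_j$, where $s_j=C^\tau_j/\sum_kC^\tau_k$. Then $\sum_iC_i^\tau(h^2-\xi_ih)=0$. Adding this identity to the expression given by \eqref{Amatrix}, we find
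\[
-\sum_i\ell_i^{-2}(C'_i-C_i)\frac d{d\tau}G_i(t,\log C^\tau)
=\sum_i\ell_i^{-2}C^\tau_i\Big(\alpha_i\xi_i^2+(\beta_i-\alpha_i-\ell_i^2)\xi_ih+\ell_i^2h^2\Big).
\]
Each quadratic form on the right is positive definite, and $\xi\ne0$. Integration in $\tau$ proves \eqref{mono}.

If $a\ne a'$ were two solutions, \eqref{mono} would give $\sum_i\ell_i^{-2}(a_i'-a_i)(C^{a',i}-C^{a,i})<0$ everywhere. Multiply by the deflator $H$, which is now common to all agents, and integrate. The result contradicts $\Psi(a)=\Psi(a')$, and (iii) follows.
\end{proof}

\section{The mean field game}\label{se:mfg}

We now consider a continuum of agents, none of whom can move the average. We stay in the one-factor case and suppose that there are finitely many types $i=1,\dots,n$, in proportions $\varpi_i>0$ which sum to $1$. An agent of type $i$ has data $(X^i_0,U_i,\theta_i,\mu_i,\sigma_i)$ satisfying \eqref{standing}. In this section,
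\[
m(x)=\frac1q\log\sum_j\varpi_je^{qx_j}\quad\text{if }q>0,\qquad m(x)=\sum_j\varpi_jx_j\quad\text{if }q=0.
\]

\begin{definition}
Let $(\pi^i,c^i)_{i=1}^n\in\A^n$ have plans $C$, and set $M=\exp m(\log C)$. The profile is a \emph{mean field equilibrium} if, for each $i$, the strategy $(\pi^i,c^i)$ maximizes \eqref{payoff} over $\A$ with $M$ held fixed, and the maximum is finite.
\end{definition}

\begin{theorem}\label{thm:mfg}
In the one-factor case with finitely many types, a mean field equilibrium exists. It is unique if $q=0$ and $\gu_i-\gl_i\le1$ for all $i$. It is also unique if $q=1$, there is a single stock, and for all $i$
\begin{equation}\label{arithMF}
\max_{\gl_i\le\gamma\le\gu_i}\Big|\sqrt\gamma-\sqrt{\theta_i+(1-\theta_i)\gamma}\Big|<\sqrt{\gl_i}+\sqrt{\theta_i+(1-\theta_i)\gl_i}.
\end{equation}
\end{theorem}

Condition \eqref{arithMF} always holds when $\gl_i=\gu_i$.

\begin{corollary}[Single stock]\label{co:mfg}
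With finitely many types, a single stock, the arithmetic average, and the utilities of Corollary \ref{co:single}, there is a unique mean field equilibrium for all competition weights in $[0,1]$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:mfg}]
The logarithmic marginal utility is now \eqref{G} without its last term. Formula \eqref{Amatrix} holds with $\alpha_i=\gamma_i$ and $s=\nabla m$, which is still a probability vector. The proof of Lemma \ref{le:G} therefore applies. So do the proofs of Lemmas \ref{le:ver} and \ref{le:static}, with $M$ fixed under deviations and concavity supplied by $U_i$ itself. It remains to study $\Psi(a)=X_0$.

The existence argument used that $\min_jx_j\le m(x)\le\max_jx_j$, which is still true. It used $s_j\le1/n$ only to bound the term which has now been removed. It thus applies here as well.

For $q=0$, take $h=\sum_i\varpi_i\xi_i$. The last identity in \eqref{geo} becomes $\sum_i\varpi_iz_i=(1-\sum_i\varpi_i\theta_i)h$, and the argument goes through with weighted sums.

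For $q=1$, condition \eqref{arithMF} provides constants $\ell_i$ satisfying \eqref{triangle}. We now have $\sum_i\varpi_iC^\tau_i(h^2-\xi_ih)=0$. Hence \eqref{mono} holds with weights $\varpi_i\ell_i^{-2}$, and uniqueness follows as before.
\end{proof}

\section{Discussion of the equilibrium}\label{se:disc}

For $\eta=0$, the equation $(A\circ\rho)p=\lambda$ is the linear system which determines the investment strategies in \cite{LS,LZ}. By \eqref{approx}, the agents in Theorem \ref{thm:spec} solve the same system, up to an error of order $\eta T$, with the matrix $A$ evaluated at their current wealths. Far from that regime, uniqueness can fail even among strong equilibria.

\begin{proposition}\label{pr:sharp}
Consider the single stock case with $T=1$.
\begin{enumerate}[(i)]
\item Let $q=0$ and $\theta_i=1$ for all $i$. Let $\gamma^{(1)}>0$ and $\gamma^{(2)}>\gamma^{(1)}+n/(n-1)$. There is a game with at least three strong equilibria in which agents $1,\dots,n-1$ have utilities as in \cite{LS}, while agent $n$ has constant risk aversion $\gamma^{(1)}$ for consumption and $\gamma^{(2)}$ for terminal wealth.
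\item Let $q=1$, $n=2N$, and $\theta_i=\theta\in(\frac{3N+1}{4N+1},1]$ for all $i$. There are $\gamma\in(0,1)$ and positive step functions $\omega_i$ such that the game with $U_i(t,r)=\omega_i(t)r^{1-\gamma}/(1-\gamma)$ and $X^i_0=1$ has at least three equilibria. For $n=2$, where the condition is $\theta>4/5$, the utilities can be taken as in \cite{LS} and the three equilibria are strong.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{le:static}, a vector of plans $C$ comes from an equilibrium if each $G_i(t,\log C_t)-\log H_t$ is a constant and $X_0^i=\E\int HC^id\kappa$. We call this last integral the cost of $C^i$. In both parts, multiplying all plans by the same positive number preserves the first property.

\medskip\noindent\textbf{The case $q=0$:}
Put $N=n-1$, $I_1=[0,1)$, and $I_2=\{1\}$. Give the first $N$ agents a common risk aversion $\gamma$ so large that
\begin{equation}\label{ex1}
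\frac{N+\gamma}{N\gamma^{(2)}+\gamma}<\frac{\gamma-1}{N\gamma^{(1)}+\gamma}.
\end{equation}
This is possible because \eqref{ex1} is equivalent to
\[
\gamma\big(N(\gamma^{(2)}-\gamma^{(1)})-N-1\big)>N^2\gamma^{(1)}+N\gamma^{(2)}.
\]
For $k=1,2$, take a vector $x^k\in\R^n$ whose first $N$ coordinates agree. Multiply each agent's utility on $I_k$ by a positive constant so that $G(t,x^k)=0$ on $I_k$. For $r\in\R$ define
\[
x^k_n(r)=x^k_n+\frac{(N+\gamma)r}{N\gamma^{(k)}+\gamma},\qquad
x^k_i(r)=x^k_i+\frac{(\gamma-1)r}{N\gamma^{(k)}+\gamma},\quad i\le N.
\]
The mean of $x^k(r)$ exceeds that of $x^k$ by $\gamma r/(N\gamma^{(k)}+\gamma)$. It follows that $G(t,x^k(r))=(0,\dots,0,-r)$ on $I_k$. Since all $\theta_i$ equal $1$, the plans $C_t=e^{x^k(r)}/H_t$, $t\in I_k$, make each $G_i(t,\log C_t)-\log H_t$ constant.

The logarithm of the ratio of agent $n$'s cost to that of any other agent is
\[
f(r)=\log\big(e^{x^1_n(r)}+e^{x^2_n(r)}\big)-\log\big(e^{x^1_1(r)}+e^{x^2_1(r)}\big).
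\]
Both differences $x^k_n(r)-x^k_1(r)$ are affine in $r$ with positive slope, so $f(r)\to\pm\infty$ as $r\to\pm\infty$. Choose $x^2_n-x^1_n$ and $x^1_1-x^2_1$ large. Then $f'(0)$ is close to the left side of \eqref{ex1} minus the right side, and so is negative. Hence $f(r)=f(0)$ has at least three solutions. After rescaling, they give three equilibria with the same initial wealths and different ratios $C^n/C^1$. In each of them, $H_tX^i_t$ is deterministic and continuous, so the equilibrium is strong.

\medskip\noindent\textbf{The case $q=1$:}
Divide the agents into two teams of size $N$. Partition $[0,1)$ into intervals $I_1,\dots,I_{n-1}$ of positive length, and let $I_n=\{1\}$. For small $u,v>0$, define reference shares $s^0_{ik}$ on $I_k$ as follows. Each member of the team opposed to agent $k$ has share $u$, each teammate of agent $k$ has share $v$, and agent $k$ has the remainder $1-Nu-(N-1)v$.

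Put $\beta=\theta+(1-\theta)\gamma$ and
\[
\chi(s)=\beta^{-1}\big(\gamma\log s-\log(1-\theta s)\big).
\]
This is an increasing diffeomorphism from $(0,1/\theta)$ to $\R$. Thus the equations
\begin{equation}\label{ex2}
\chi(s_{ik})=\chi(s^0_{ik})\pm r-m_k,\qquad\sum_is_{ik}=1,
\end{equation}
with the sign $+$ for the first team and $-$ for the second, define smooth functions $s_{ik}(r)$ and $m_k(r)$, with $m_k(0)=0$. For $t\in I_k$ set
\[
C^i_t=s_{ik}e^{m_k}H_t^{-1/\beta}/B_k,\qquad B_k=\E\int_{I_k}H^{1-1/\beta}d\kappa.
\]
The cost of $C^i$ is $\sum_ks_{ik}e^{m_k}$. On $I_k$, the quantity $G_i(t,\log C_t)-\log H_t$ equals $\log\omega_i(t)-\beta(\chi(s_{ik})+m_k)$ plus a constant depending only on $k$. Choose $\omega_i$, constant on each $I_k$, so that this quantity vanishes at $r=0$. By \eqref{ex2}, it then equals $\mp\beta r$ for all $t$.

By symmetry, teammates have equal costs. Fix an agent $k$ of the first team. Let $\Phi(r)$ be $e^{m_k}$ times the difference between the total shares of the first and second teams on $I_k$. The difference between the total costs of the teams is the odd function $f(r)=N(\Phi(r)-\Phi(-r))$.

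Put $D(s)=1/\chi'(s)=\beta s/(\gamma+\frac{\theta s}{1-\theta s})$. Let $D_+$ and $D_-$ be the sums of $D(s^0_{ik})$ over the first and second teams. Differentiating \eqref{ex2} gives $m_k'(0)=(D_+-D_-)/(D_++D_-)$ and
\[
(D_++D_-)\,\Phi'(0)=(1-2Nu)(D_+-D_-)+4D_+D_-.
\]
Let $v\to0$, then $\gamma\to0$, then $u\to0$. We get $D_+\to1-\theta$ and $D_-\to N$, so the right side tends to $(4N+1)(1-\theta)-N<0$. We may thus fix $u,\gamma,v$ with $f'(0)<0$.

As $r\to\infty$, we have $\chi(s_{ik})-\chi(s_{jk})\to\infty$ for every $k$, every $i$ in the first team, and every $j$ in the second. Since $s_{ik}\le1-s_{jk}$, this forces $s_{jk}\to0$. So $f(r)>0$ for large $r$, and $f$ has three zeros $0,\pm r_*$. At each zero all agents have the same cost, which we rescale to $1$. The three equilibria have different shares, by \eqref{ex2}.

If $n=2$, each $\omega_i$ is constant on $[0,1)$, and dividing $U_i$ by this constant gives utilities as in \cite{LS}. In that case $H_t^{1/\beta}C^i_t$ is constant on $[0,1)$, and $H_t^{1/\beta}X^i_t$ is deterministic and continuous. The equilibria are therefore strong.
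\end{proof}

Letting $n\to\infty$, we see that the constant $1$ in Theorem \ref{thm:one}(ii) and the constant $3/4$ in Corollary \ref{co:single} are the largest which work for all $n$. By Corollary \ref{co:mfg}, the multiplicity in the second example is due to the agents' influence on the average. It persists for large $n$ because a single agent accounts for most of the consumption at each date. The two-agent example also shows that the uniqueness in Theorem \ref{thm:spec} is false without a restriction on $\eta T$.

Our analysis of the equation $\Psi(a)=X_0$ did not use the lognormal form of $H$. It needs only that $\kappa$ is a finite nonzero measure and that $\sup_t\E[(H^i_t)^r]<\infty$ for all real $r$. It therefore applies to Tanana's complete semimartingale model, with $\kappa$ the unit mass at $T$. In that model an agent with utility $U$ and competition weight $\vartheta$ compares herself with the geometric average of the others. Put $\nu=\vartheta/(n-1)$. By \cite[Remark 3.4]{Ta}, her payoff has our form with the utility $r\mapsto U(r^{1+\nu})$, whose risk aversion is $1+\nu$ times that of $U$, minus $\nu$. Suppose that the density of the martingale measure has moments of all real orders, and that the risk aversion of each $U$ stays in a compact subset of $(\nu/(1+\nu),\infty)$. Then the equilibria correspond to the solutions of $\Psi(a)=X_0$, by \cite[Theorem 3.7]{Ta}. So an equilibrium exists for all initial wealths and competition weights, and it is unique if the risk aversion of each $U$ varies by at most $1/(1+\nu)$.

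We close with the limits of our results. The uniqueness statements in Theorem \ref{thm:one} concern strategies adapted to the stock prices. If independent Brownian motions are added to the filtration, our equilibria remain equilibria by Lemma \ref{le:ver}, but we do not claim that they stay unique. Under asset specialization, we do not prove existence for large $\eta T$. Finally, for the arithmetic average with a single stock and exactly the utilities of \cite{LS}, our results place the largest universal bound on the competition weights in $[3/4,4/5]$, without identifying it.

\end{document}
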